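# A Fibonacci Law for Estimating Derivatives of Noisy Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moré and Wild gave a forward difference whose expected squared error is within a factor $\kappa$ of that of the best forward difference, where $\kappa$ is the ratio of upper and lower bounds on the curvature. We determine how far this factor can be reduced with $n$ evaluations besides the one at the base point. We assume that the curvature bounds and the noise level are known and that the domain contains the relevant steps. If the noise is iid and has a density, then every algorithm, adaptive and randomized ones included, has a factor of at least $c_n\kappa^{2/(2F_{n+2}-1)}$, where $F_k$ is the $k$th Fibonacci number and $c_n>0$ is independent of $\kappa$. A Fibonacci search attains this order for bounded noise, and this exponent when all moments of the noise are finite. With finite variance alone, the exponent can decrease no faster than a multiple of $1/n$.

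## 1 Introduction

We study the following problem: Given a noisy function $f$, a base point $t_0$, and a budget of $n$ evaluations in addition to $f(t_0)$, estimate the derivative at $t_0$ almost as well as a forward difference with the best difference parameter. Small budgets matter most, since each evaluation may be an expensive simulation.

We use the model of Moré and Wild [11],

$$f(t)=f_s(t)+\varepsilon(t),\qquad t\in I,\tag{1}$$

where $f_s$ is twice differentiable on the interval $I$ and the noise is independent and identically distributed (iid) with standard deviation $\varepsilon_f>0$. The squared error of a forward difference and its least expected value are

$$\mathcal E(h)=\left(\frac{f(t_0+h)-f(t_0)}h-f_s'(t_0)\right)^2,\qquad 
\mathcal E_*(f_s)=\inf_{h>0,\ t_0+h\in I}\mathrm E\{\mathcal E(h)\}.$$

Suppose that $0<\mu_L\le|f_s''|\le\mu_M$ on $I$, and set $\kappa=\mu_M/\mu_L$. Corollary 3.3 of [11] shows that if the step $h_M=8^{1/4}(\varepsilon_f/\mu_M)^{1/2}$ fits in $I$, then

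$$\mathrm E\{\mathcal E(h_M)\}\le\kappa\,\mathcal E_*(f_s).\tag{2}$$

This guarantee is weak when the curvature varies widely or is poorly known. Practical procedures [4, 11, 12] therefore spend further evaluations on the choice of $h$.

Our aim is to find what these evaluations can achieve. We assume that $\varepsilon_f$, $\mu_L$, and $\mu_M$ are known, that $\kappa\ge4$, and that $I$ contains $t_0$ and $t_0+(\varepsilon_f/\mu_L)^{1/2}$. For noise with a density and finite moments of all orders, such as uniform or normal noise, we show that the best possible factor in (2) is $\kappa^{\theta_n+o(1)}$ as $\kappa\to\infty$, where

$$\theta_n=\frac{2}{2F_{n+2}-1},\qquad F_1=F_2=1,\quad F_{k+1}=F_k+F_{k-1}.\tag{3}$$

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\theta_n$ | 2/3 | 2/5 | 2/9 | 2/15 | 2/25 | 2/41 |

Thus (2) can be improved at no extra cost, but no fixed budget removes the dependence on $\kappa$. Once the noise level is known, the heuristic in [11] uses $n=3$ or $n=5$ evaluations. The best exponents for these budgets are $2/9$ and $2/25$.

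Section 2 defines the algorithms that we consider. Section 3 contains the main result, a lower bound of order $\kappa^{\theta_n}$ for every noise distribution with a density. It covers arbitrary estimates, randomization, and evaluations on both sides of $t_0$.

Section 4 gives a matching algorithm. One consequence is that, for uniform noise, a sufficiently large constant factor costs $(1+o(1))\log_\varphi\log\kappa$ evaluations, where $\varphi$ is the golden ratio.

Section 5 extends both bounds to evaluations made in parallel rounds and to functions with more than $n$ components. It also shows that an assumption on the tails is needed. If only the variance is controlled, the best exponent is at least $2/(4n+5)$. It is at most $6/(n+1)$ when independent replicates at $t_0$ are available.

These results concern the worst-case dependence on $\kappa$. We have not optimized the constants.

## 2 Background

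By translating and rescaling, we assume from now on that

$$t_0=0,\qquad \varepsilon_f=\mu_L=1,\qquad \mu_M=\kappa\ge4,\qquad [0,1]\subseteq I.$$

The interval $I$ may extend to the left of $0$ and may be unbounded. Let $\mathcal F$ be the set of twice differentiable functions on $I$ with $1\le|f_s''|\le\kappa$.

An *algorithm with $n\ge1$ evaluations* receives $f_s(0)+\xi_0$, selects points $t_1,\dots,t_n\in I$ in turn, receives the values $f_s(t_i)+\xi_i$, and returns an estimate $d$. Each point, and the estimate, is a measurable function of a random seed and the earlier values. The $\xi_i$ are iid with variance one, and the algorithm may depend on $\kappa$ and on their distribution.

When the points are distinct, this is the model (1). Allowing independent replicates at one point only strengthens our lower bounds. The only upper bound that uses them is Theorem 5.3(b).

The *factor* of an algorithm is

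$$\sup_{f_s\in\mathcal F}\frac{\mathrm E\{(d-f_s'(0))^2\}}{\mathcal E_*(f_s)},$$

and $\rho_n(\kappa)$ is the infimum of the factors of all algorithms with $n$ evaluations. Benchmarks that depend on the individual function also appear in the work of Cai and Low [3] on estimating convex functions.

We need a few properties of the truncation error. If $f_s\in\mathcal F$, then $f_s''$ has constant sign by Darboux's theorem. Taylor's formula gives

$$\frac{f_s(h)-f_s(0)}h-f_s'(0)=\pm B(1/h),\qquad B(u)=\int_0^{1/u}(1-ut)\,|f_s''(t)|\,dt,$$

with a sign that does not depend on $h$. Since $u\mapsto\max\{1-ut,0\}$ is convex and nonincreasing for $t\ge0$, so is $B$. Moreover,

$$\frac1{2u}\le B(u)\le\frac\kappa{2u},\qquad \mathrm E\{\mathcal E(1/u)\}=B(u)^2+2u^2.\tag{4}$$

In particular, $\mathcal E_*(f_s)\ge\sqrt2$. Taking $h=s/4$ shows that

$$\mathcal E_*(f_s)\le33/s^2\qquad\text{if } 0<s\le1\text{ and }f_s''=1\text{ on }[0,s/4].\tag{5}$$

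## 3 Lower Bounds for Derivative Estimates

The proof of the lower bound maintains a range of scales that contains at most one evaluation point. A random perturbation masks the value at that point, so the function can be changed at these scales with little chance of detection. At the end we find a range with no evaluation point and hide a change of slope there.

Fix an integer $N\ge2$, and set $T=\kappa^{1/(2N-1)}$. A *bracket of length $l$* is a set

$$J=\{t:a<|t|\le s\},\qquad s=T^{-j},\quad a=T^{-j-l},$$

where $j\ge0$ and $l\ge1$ are integers with $j+l\le N$. A bracket of length $l+l'$ splits into disjoint brackets of lengths $l$ and $l'$. Every bracket satisfies

$$s\ge Ta,\qquad s\ge as\ge T^{-N}T^{1-N}=1/\kappa.\tag{6}$$

The perturbations are built from two fixed $C^\infty$ functions. Let $\zeta$ be even and nonincreasing on $[0,\infty)$, with $\zeta=1$ on $[0,\frac12]$ and $\zeta=0$ on $[1,\infty)$. Set

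$$w_s(t)=t\,\zeta(t/s).$$

Let $\psi$ be convex, with $\psi=0$ on $(-\infty,\frac14]$, $\psi''=0$ on $[2,\infty)$, and $\psi''\ge1+\max|w_1''|$ on $[\frac12,1]$. For $0<s\le r\le\infty$ and $z\in[0,1]$, define

$$q(t)=q(t;s,r,z)=s\,\psi(t/s)\,\zeta(t/r)+z\,w_s(t).$$

If $r=\infty$, then $\zeta(t/r)=1$ and $[r/2,r]$ is understood to be empty. The second term of $q$ changes the slope at $0$. The first supplies the curvature needed to keep the function convex near $s$.

Differentiation gives

$$q''(t)=\frac{\psi''(t/s)\zeta(t/r)+z\,w_1''(t/s)}s+\frac2r\,\psi'(t/s)\zeta'(t/r)+\frac s{r^2}\,\psi(t/s)\zeta''(t/r).$$

Since $0\le s\psi(t/s)\le|t|\max\psi'$, the last two terms are $O(1/r)$, and they vanish outside $[r/2,r]$. The term $w_1''(t/s)$ vanishes unless $s/2\le|t|\le s$, and if such a point lies in $[r/2,r]$, then $1/s\le2/r$. Also $|w_s|\le|w_r|$. Hence there is an absolute constant $\gamma\ge1$ for which the following properties hold.

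- **(P1)** $|q|\le\gamma|w_r|$ everywhere.
- **(P2)** $|q''|\le\gamma/s$ everywhere, and $q''=0$ on $[-s/4,s/4]$.
- **(P3)** $q''\ge-\gamma/r$ on $[r/2,r]$. At every other $t\ge0$ we have $q''(t)\ge0$, and $q''(t)\ge1/s$ if in addition $t\in[s/2,s]$.

Choose $g\in C^\infty(\mathbb R)$ with $g(0)=g'(0)=0$ and $1\le g''\le\kappa/2$, such that $g''=1$ on $[0,\infty)$ and $g''=\kappa/2$ on $(-\infty,-1/(4\kappa)]$. Given $0<\delta\le1/(8\gamma)$ and nested brackets $J_0\supseteq J_1\supseteq\cdots$ with endpoints $a_i<s_i$, set

$$g_i(t)=g(t)+\sum_{j=0}^i\Delta_j\,q(t;s_j,s_{j-1},z_j),\qquad \Delta_j=\frac{\delta^{j+1}}{a_j},\qquad s_{-1}=\infty.\tag{7}$$

Since the brackets are nested, $\Delta_{j+1}\le\delta\Delta_j$.

**Lemma 3.1** *For all $z_0,\dots,z_i\in[0,1]$, we have $g_i\in\mathcal F$, $g_i(0)=0$, and $\mathcal E_*(g_i)\le33/s_i^2$.*

*Proof.* By (P2) and (6),

$$|g_i''-g''|\le\gamma\sum_{j=0}^i\frac{\delta^{j+1}}{a_js_j}\le2\gamma\delta\kappa\le\frac\kappa4.$$

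Thus $g_i''\le\kappa$. If $t<0$, then either $g_i''(t)=g''(t)$, or $t<-s_i/4\le-1/(4\kappa)$ and $g_i''(t)\ge\kappa/4$. In both cases $g_i''(t)\ge1$.

For $t\ge0$ we prove by induction that

$$g_i''\ge1\ \text{ on }[0,\infty),\qquad g_i''\ge1+\Delta_i/s_i\ \text{ on }[s_i/2,s_i].$$

Property (P3) gives the case $i=0$. It also gives the induction step at all points outside $[s_i/2,s_i]$. On that interval,

$$g_{i+1}''\ge1+\frac{\Delta_i-\gamma\Delta_{i+1}}{s_i}\ge1+\frac{2\Delta_{i+1}}{s_i}.$$

If the interval meets $[s_{i+1}/2,s_{i+1}]$, then $2/s_i\ge1/s_{i+1}$. This completes the induction.

Finally, every term of (7) vanishes at $0$, and $g_i''=1$ on $[0,s_i/4]$, so (5) applies. ■

We now let $z_0,z_1,\dots$ be independent and uniform on $[0,1]$, and independent of the seed and the noise. We write $\mathcal P_i$ for probability when a given algorithm is run on the random function $g_i$. Since $g_i(0)=0$, the value received at $0$ can be regarded as part of the seed.

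Let $\lambda(x)$ be the supremum, over $|v|\le x$, of the total variation distance between the distributions of $\xi_1$ and $\xi_1+v$. If the noise has a density, then $\lambda(x)\to0$ as $x\to0$, by continuity of translation in $L^1$. Given $\alpha\in(0,1)$, we can therefore choose $\delta$, independently of $\kappa$, so that

$$0<\delta\le\frac1{8\gamma},\qquad \gamma\delta+2n\lambda(2\delta)\le\alpha.\tag{8}$$

The next two proofs use a standard coupling. Run an algorithm on two functions with the same seed, and couple the values optimally one at a time. Except with probability $n\lambda(x)$, the runs agree for as long as the functions differ by at most $x$ at the points selected.

**Lemma 3.2** *Assume (8). Let $A$ be an event determined by the seed and the first $k\le n$ values, and suppose that on $A$ at most one of $t_1,\dots,t_k$ lies in $J_i$. Then*

$$|\mathcal P_{i+1}\{A\}-\mathcal P_i\{A\}|\le\alpha.$$

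*Proof.* Condition on the seed and on all $z_j$ with $j\ne i$. Set $W=\Delta_iw_{s_i}$. By (P1),

$$g_i=G+z_iW,\qquad g_{i+1}=G+(z_i+\beta)W,$$

where the functions $G$ and $\beta$ do not depend on $z_i$, and $|\beta|\le\gamma\delta\le1$.

For each of these two functions, consider a modified run that uses the function at the first point selected in $J_i$ and uses $G$ in all other evaluations. We have $W(t)=0$ for $|t|>s_i$ and $|W(t)|\le\delta$ for $|t|\le a_i$. Hence, except with probability $n\lambda(2\delta)$, the true and modified runs agree until a second point is selected in $J_i$. By then it has been decided whether $A$ occurs. The modification therefore changes each of the two probabilities by at most $n\lambda(2\delta)$.

In the modified runs, $z_i$ enters at most one value, at a point $t$ chosen independently of $z_i$. The two runs differ only in using $z_i$ or $z_i+\beta(t)$ there. These variables are at total variation distance at most $\gamma\delta$, so the result follows from (8). ■

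**Lemma 3.3** *Assume (8). If, with $\mathcal P_i$-probability at least $4\alpha$, none of $t_1,\dots,t_n$ lies in $J_i$, then the factor of the algorithm is at least $\alpha^3\delta^{2i+2}T^2/33$.*

*Proof.* Write $g_i=G+z_iW$ as above, so that $g_i'(0)=G'(0)+z_i\Delta_i$. Couple the runs on $g_i$ and $G$, and let $d$ and $\tilde d$ be their estimates. Since $|W|\le\delta$ outside $J_i$, we have $d=\tilde d$ with probability at least $3\alpha$.

The pair $(G,\tilde d)$ is independent of $z_i$. Thus $|\tilde d-g_i'(0)|\le\alpha\Delta_i$ has probability at most $2\alpha$. It follows that $|d-g_i'(0)|>\alpha\Delta_i$ with probability at least $\alpha$. For some fixed $z_0,\dots,z_i$, the expected squared error is then at least

$$\alpha^3\Delta_i^2\ge\alpha^3\delta^{2i+2}T^2/s_i^2,$$

where we used (6). Lemma 3.1 completes the proof. ■

It remains to choose the brackets. They will depend on the algorithm, but not on its seed or on the realized noise.

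**Theorem 3.4** *Assume that the noise has a density, and define $\theta_n$ by (3). There is a constant $c_n>0$, depending only on $n$ and the density, such that*

$$\rho_n(\kappa)\ge c_n\,\kappa^{\theta_n}.$$

*If the density has bounded variation, we can take $c_n=c^{n^2}$, where $c>0$ depends only on the density.*

*Proof.* Set $N=F_{n+2}$, so that $T^2=\kappa^{\theta_n}$. Set $\alpha=4^{-n-2}$, choose $\delta$ by (8), and fix an algorithm. For $0\le i\le n$ we construct nested brackets $J_i$ and numbers $e_i\in\{0,1\}$ such that $J_i$ has length $F_{n+2-i+e_i}$ and

$$\mathcal P_i\{A_i\}\ge4^{-i},\qquad A_i=\{\text{at most }e_i\text{ of }t_1,\dots,t_i\text{ lie in }J_i\}.\tag{9}$$

Start with the bracket of length $N$ and $e_0=0$. Suppose that (9) holds for some $i<n$.

If $e_i=0$, set $J_{i+1}=J_i$ and $e_{i+1}=1$. Then $A_i\subseteq A_{i+1}$.

If $e_i=1$, split $J_i$ into brackets $J'$ and $J''$ of lengths $F_{n+2-i}$ and $F_{n+1-i}$. On $A_i$, at most two of $t_1,\dots,t_{i+1}$ lie in $J_i$. Hence $J'$ contains at most one of them, or $J''$ contains none. Let $(J_{i+1},e_{i+1})$ be $(J',1)$ or $(J'',0)$, according to which alternative is more likely under $\mathcal P_i$ given $A_i$.

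In both cases $J_{i+1}$ has the required length and $\mathcal P_i\{A_i\cap A_{i+1}\}\ge4^{-i}/2$. The point $t_{i+1}$ is determined by the seed and the first $i$ values, and hence so is $A_i\cap A_{i+1}$. Lemma 3.2 with $k=i$ gives

$$\mathcal P_{i+1}\{A_{i+1}\}\ge4^{-i}/2-\alpha\ge4^{-i-1}.$$

This proves (9).

If $e_n=0$, set $J_{n+1}=J_n$. If $e_n=1$, then $J_n$ has length two, and we let $J_{n+1}$ be the half that is more likely to contain no point, given $A_n$. One more application of Lemma 3.2 shows that $J_{n+1}$ contains no point with $\mathcal P_{n+1}$-probability at least $4^{-n-1}=4\alpha$. Lemma 3.3 now gives the result with $c_n=\alpha^3\delta^{2n+4}/33$.

If the density has total variation $V$, then $\lambda(x)\le Vx$. Thus $\delta=\alpha/(8\gamma+4nV)$ satisfies (8), and $c_n\ge c^{n^2}$ for some $c>0$. ■

The Fibonacci splitting in this proof is that of Kiefer's theory of unimodal search [6]. His lower bound does not apply directly, because it lets an adversary choose an arbitrary unimodal function in response to the points selected. Here the function is convex, its curvature is bounded, the sizes of the observed differences carry information, and the function must be fixed before the algorithm makes its random choices. Lemmas 3.1 and 3.2 show that these restrictions do not change the recurrence.

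Other optimality results for finite differences address different questions. Lam, Li, and Zhang [7] bound the worst-case error over a smoothness class, with no comparison to the best parameter for each function. Li, Lam, and Peng [9] calibrate the parameter from a pilot sample as the number of evaluations tends to infinity.

## 4 An Algorithm That Attains the Bound

We now search a geometric grid of difference parameters. Given $N\ge2$, we set

$$T=\max\{2,\kappa^{1/(2N-1)}\},\qquad u_j=T^j,\qquad B_j=B(u_j),\qquad D_j=u_j\big(f(1/u_j)-f(0)\big),\tag{10}$$

and write $\omega=\mathcal E_*(f_s)^{1/2}$. The next result shows that the error at a grid point can be controlled through its two neighbors.

**Lemma 4.1** *Let $f_s\in\mathcal F$, $1\le j\le N-1$, and $\sigma\ge1$.*

*(a) If $j=1$ or $B_{j-1}\ge u_j$, then $u_j\le T\omega$.*

*(b) If $j=N-1$ or $B_j-B_{j+1}\le\sigma u_{j+1}$, then $B_j\le\sigma T\omega$.*

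*Proof.* For (a) we need $\omega\ge u_{j-1}$. If $j=1$, this follows from $\mathcal E_*\ge\sqrt2$. Otherwise, every admissible $u$ satisfies $u\ge u_{j-1}$ or $B(u)\ge B_{j-1}\ge u_j$, and the claim follows from (4).

For (b) we show that every admissible $u$ satisfies

$$B_j\le B(u)+\sigma Tu.\tag{11}$$

This is clear if $u\le u_j$, so let $u>u_j$. If $j=N-1$, then $B_j\le\kappa/(2u_j)\le Tu_j/2$. If $j<N-1$ and $u\le u_{j+1}$, then $B_j-B(u)\le\sigma u_{j+1}\le\sigma Tu$. In the remaining case, convexity gives

$$B_j-B(u)\le(u-u_j)\frac{B_j-B_{j+1}}{u_{j+1}-u_j}\le2\sigma u\le\sigma Tu.$$

This proves (11). Since $\sigma T\ge2$, the Cauchy–Schwarz inequality bounds the right side of (11) by $\sigma T(B(u)^2+2u^2)^{1/2}$. Taking the infimum over $u$ proves (b). ■

Let $\eta\ge1$ be a threshold for the noise. We say that indices $i<j$ *agree* if

$$|D_i-D_j|\le3\eta\,u_j.\tag{12}$$

The search prefers the longer step when two indices agree, and the shorter step otherwise.

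**Algorithm 4.2** ***Fibonacci search for a difference parameter.***

> *Set $N=F_{n+2}$ in (10), and set $l=0$.*
>
> *For $k=n+2,n+1,\dots,4$: set $i=l+F_{k-2}$ and $j=l+F_{k-1}$; if $i$ and $j$ do not agree, set $l=i$.*
>
> *Return $d=D_{l+1}$.*

Each pass after the first reuses one index from the previous pass, and the returned index occurs in the last pass. Thus the algorithm uses $n$ evaluations. For $n=1$ the loop is empty. In that case, if $\kappa\ge8$, the difference parameter in the original units is $\varepsilon_f^{1/2}\mu_L^{-1/6}\mu_M^{-1/3}$.

**Theorem 4.3** *Let $f_s\in\mathcal F$. If $|\xi_i-\xi_0|\le\eta$ for $1\le i\le n$, then Algorithm 4.2 returns an estimate with*

$$(d-f_s'(0))^2\le36\,\eta^2\max\{4,\kappa^{\theta_n}\}\,\mathcal E_*(f_s).$$

*Proof.* For $i<j$, the noise in $D_i-D_j$ is at most $2\eta u_j$. Hence agreement implies $B_i-B_j\le5\eta u_j$, while disagreement implies $B_i\ge u_j\ge u_{i+1}$.

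Each pass replaces the interval $[l,l+F_k]$ by $[l,j]$ if $i$ and $j$ agree, and by $[i,l+F_k]$ otherwise. Thus the left endpoint is always $0$ or the smaller index of a pair that disagrees. The right endpoint is always $N$ or the larger index of a pair that agrees.

The final interval is $[l,l+2]$. Since $B$ is nonincreasing, the index $l+1$ satisfies both hypotheses of Lemma 4.1 with $\sigma=5\eta$. Therefore

$$|d-f_s'(0)|\le B_{l+1}+\eta u_{l+1}\le6\eta T\omega.\qquad■$$

This proof does not use randomness. With $\mathcal E_*$ defined through (4), it also applies to bounded deterministic noise. For random noise we can combine it with the lower bound.

**Corollary 4.4** *Assume that the noise has a density.*

*(a) If the noise is bounded, then $c_n\kappa^{\theta_n}\le\rho_n(\kappa)\le C\kappa^{\theta_n}$, where $C$ depends only on the density.*

*(b) If all moments of the noise are finite, then for each $n$,*

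$$\lim_{\kappa\to\infty}\frac{\log\rho_n(\kappa)}{\log\kappa}=\theta_n.$$

*(c) If the noise is bounded and its density has bounded variation, then for each sufficiently large constant $R$, the least $n$ with $\rho_n(\kappa)\le R$ is*

$$\log_\varphi\log\kappa+O(\log\log\log\kappa),\qquad\kappa\to\infty.$$

*Proof.* Part (a) follows from Theorems 3.4 and 4.3, with $\eta\ge1$ a bound on the diameter of the support of the noise.

For (b), let $Z=\max_i|\xi_i-\xi_0|$. When $\kappa$ is large, the error of Algorithm 4.2 never exceeds $\kappa(1+Z)$. Its factor is therefore at most

$$36\eta^2\kappa^{\theta_n}+\kappa^2\,\mathrm E\{(1+Z)^2\mathbf 1_{Z>\eta}\}.$$

With $\eta=\kappa^b$ for any fixed $b>0$, the second term tends to zero because all moments of $Z$ are finite. Since $b$ is arbitrary, (b) follows.

For (c), Theorem 4.3 gives the factor $144\eta^2$ as soon as $2F_{n+2}-1\ge\log_2\kappa$. The least $n$ is thus at most $\log_\varphi\log\kappa+O(1)$. For this $n$, Theorem 3.4 requires $c^{n^2}\kappa^{\theta_n}\le R$. Hence $\varphi^{-n}\log\kappa=O((\log\log\kappa)^2)$, which gives the lower estimate. ■

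The comparison (12) is a form of Lepskii's test [8]. Lu and Pereverzev [10] applied that principle to a geometric sequence of difference parameters, and scanning such a sequence with a fixed ratio takes on the order of $\log\kappa$ evaluations. Gill, Murray, Saunders, and Wright [4] search for a parameter by comparing second differences with the noise. Shi, Xie, Xuan, and Nocedal [12] use bisection on a related ratio and prove finite termination. Economy in evaluations is one of their stated aims, but we know of no earlier result that gives the best exponent for each budget.

## 5 Extensions

Expensive simulations are often run in parallel. Suppose that the $n$ evaluations are made in $L$ rounds of prescribed sizes $p_1,\dots,p_L\ge1$, and that the points in a round are chosen before any of their values is received.

Set $x_L=y_L=1$. For $i=L,\dots,1$, let $x_{i-1}$ be the sum of the first $p_i+1$ terms of the sequence

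$$x_i,\ y_i,\ x_i,\ y_i,\ \dots,\tag{13}$$

and let $y_{i-1}$ be the next term. Rounds of size one give $x_0=F_{n+2}$, and a single round gives $x_0=n+1$. This alternating pattern comes from the block searches of Avriel and Wilde [1] and Karp and Miranker [5].

**Theorem 5.1** *For algorithms with rounds of sizes $p_1,\dots,p_L$, set $\theta=2/(2x_0-1)$. If the noise has a density, every such algorithm has factor at least $c_n'\kappa^\theta$, where $c_n'>0$ depends only on $n$ and the density. One such algorithm satisfies Theorem 4.3 with $\theta$ in place of $\theta_n$.*

*Proof.* Set $N=x_0$. For the lower bound we follow the proof of Theorem 3.4, with $K=2n+2$ and $\alpha=K^{-n-2}$. The induction hypothesis is that $J_i$ has length $x_i+e_iy_i$ and, with $\mathcal P_i$-probability at least $K^{-i}$, contains at most $e_i$ points from the first $i$ rounds.

On this event, $J_i$ contains at most $P=p_{i+1}+e_i$ points after the next round. Split $J_i$ into $P+1$ brackets of lengths $x_{i+1},y_{i+1},\dots$, and join consecutive brackets in pairs. Either some pair contains at most one point, or there is an unpaired last bracket of length $x_{i+1}$ that contains none. There are at most $K/2$ alternatives. Choose the most likely one for $J_{i+1}$, with $e_{i+1}=1$ for a pair and $e_{i+1}=0$ otherwise. Lemma 3.2, applied to the first $i$ rounds, gives probability at least $2K^{-i-1}-\alpha\ge K^{-i-1}$. The final halving and the use of Lemma 3.3 are unchanged.

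For the upper bound we keep, after round $i$, an interval of indices and an evaluated index that divides it into parts of lengths $x_i$ and $y_i$, in some order. In the first round, divide $[0,N]$ into $p_1+1$ parts according to (13). In round $i>1$, divide the current interval into $p_i+2$ such parts, starting from an endpoint at distance $x_{i-1}$ from the evaluated index. That index is then a division point, so exactly $p_i$ division points need evaluation.

Keep the smallest interior division point that agrees with the next one, or the largest if no consecutive pair agrees. Its two neighbors bound the new interval. The endpoints have the properties used in the proof of Theorem 4.3, and the last interval has length two. That proof therefore applies. ■

In [11], vector-valued functions are treated one component at a time. Since one evaluation returns all components, the components must share the evaluation points. The next result shows that with more than $n$ components, adaptive choice of the points no longer improves the exponent. We define the factor of an algorithm as the largest of its factors for the individual components.

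**Theorem 5.2** *Suppose that $f$ has $m\ge n+1$ components, each with smooth part in $\mathcal F$. Assume that the noise is iid across components and evaluations, is bounded, and has a density. Then the best factor with $n$ evaluations is of exact order $\kappa^{2/(2n+1)}$, with constants that depend only on $n$ and the density.*

*Proof.* For the upper bound, apply the one-round algorithm of Theorem 5.1 to each component.

For the lower bound, set $N=n+1$ and $\alpha=1/(4N)$ in Section 3. Let the first $N$ components be independent functions of the form $g_0$, one for each bracket of length one, and let the others equal $g$. In every run, one of these $N$ brackets contains no point. Some fixed bracket is therefore empty with probability at least $4\alpha$. Apply Lemma 3.3 to its component, regarding the other components and their noise as part of the seed. ■

The bound (2) uses only the variance of the noise. Our last result shows that in this generality the best exponent is of order $1/n$, in contrast to the exponential decay of $\theta_n$.

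**Theorem 5.3** *There are absolute constants $c,C>0$ with the following properties.*

*(a) If the noise has the density $\nu(x)=\frac2\pi(1+x^2)^{-2}$, which has variance one, and $\kappa\ge C^n$, then $\rho_n(\kappa)\ge c\,\kappa^{2/(4n+5)}$.*

*(b) There is an algorithm with $n$ evaluations, using independent replicates at $0$, whose factor is at most $Cn\,\kappa^{6/(n+1)}$ for every noise distribution with variance one.*

*Proof.* Part (a) is a two-point argument of the type used in [2, 8]. Fix a compactly supported $\chi\in C^\infty(\mathbb R)$ that is convex on $[0,\infty)$, with $|\chi|\le1$ and $\chi'=-1$ on $[-\frac14,\frac14]$. Set

$$\gamma'=\max\{1,\max|\chi''|\},\qquad H=\tfrac12\kappa^{1/(4n+5)},\qquad s=(4\gamma'H/\kappa)^{1/2},$$

and define $\tilde g(t)=g(t)+H\chi(t/s)$.

If $C$ is large, then $H\ge1$ and $1/\kappa\le s\le1$. The difference $\tilde g''-g''$ is at most $\kappa/4$ in absolute value, vanishes on $[-s/4,s/4]$, and is nonnegative on $[0,\infty)$. Thus $\tilde g\in\mathcal F$. Moreover,

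$$g'(0)=0,\qquad \tilde g'(0)=-H/s,\qquad \mathcal E_*(g)\le3,\qquad \mathcal E_*(\tilde g)\le33/s^2.$$

Let $A$ be the event $d<-H/(2s)$. If $A$ has probability at most $1/2$ under $\tilde g$, then the factor is at least $H^2/264$.

Suppose instead that this probability exceeds $1/2$. The inequality $1+(x+v)^2\le2(1+x^2)(1+v^2)$ gives $\nu(x+v)\ge(2H)^{-4}\nu(x)$ for $|v|\le H$. Multiplying over the $n+1$ values shows that $A$ has probability at least $\frac12(2H)^{-4n-4}$ under $g$. The factor is then at least

$$\frac{H^2}{24s^2}(2H)^{-4n-4}=\frac{H^2}{48\gamma'}.$$

This proves (a).

For (b), use (10) with $N=\lfloor(n+3)/2\rfloor$, so that $T\le2\kappa^{1/(n+1)}$. Compute each of $D_1,\dots,D_{N-1}$ with its own value at $0$. This takes at most $n+1$ values in all, and

$$D_j=f_s'(0)\pm B_j+X_ju_j,$$

where the $X_j$ are independent with mean zero and variance two. Return $D_M$, where $M$ is the first $j\le N-2$ that passes the test $|D_j-D_{j+1}|\le9T^2u_{j+1}$. If there is none, set $M=N-1$.

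Let $Z=\max_j|X_j|$, so that $\mathrm E\{Z^2\}\le2N$. Lemma 4.1(b) bounds the truncation error:

$$B_M\le(9T^2+2Z)\,T\omega.\tag{14}$$

To bound the noise term, let $k\ge1$ be the least index with $B_k\le u_{k+1}$. Then $k\le N-1$ by (4), and $u_k\le T\omega$ by Lemma 4.1(a). For $j\ge k$ we have $B_j-B_{j+1}\le u_{j+1}$, so a failed test requires $|X_{j+1}-X_j/T|>8T^2$. By Chebyshev's inequality, this has probability at most $(4T^2)^{-2}$.

If $M=k+i$ with $i\ge1$, then the tests fail at those of $k,k+2,\dots$ that do not exceed $k+i-2$. These $\lfloor i/2\rfloor$ tests are independent of each other and of $X_{k+i}$. Hence

$$\mathrm E\{X_M^2u_M^2\}\le u_k^2\Big(2N+\sum_{i\ge1}2T^{2i}(4T^2)^{1-i}\Big)\le(2N+3T^2)\,T^2\omega^2.$$

Together with (14), this bounds the factor by an absolute constant times $T^6+NT^2$, which proves (b). ■

For the noise in Theorem 5.3(a), a constant factor requires $\Omega(\log\kappa)$ evaluations. This is exponentially more than for uniform noise with the same noise level. Theorem 5.3 determines only the order of the exponent under a variance assumption, and its exact value remains open.
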